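# The cost of residual line searches for large-scale symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient and quasi-Newton methods for a system $e(x)=0$ are commonly globalized by a line search on the residual norm. We determine how much speed is lost by keeping that norm under control. The Jacobian is assumed to be symmetric with eigenvalues in $[m,L]$, where $m>0$ and $\kappa=L/m$, and the dimension is unrestricted. The methods considered build their steps from the residuals at accepted iterates. We prove three results.

(i) If all iterates satisfy $\|e(x_k)\|\le\Gamma\|e(x_0)\|$, then halving the residual takes at least a constant times $(\kappa/\Gamma)^{2/3}$ iterations in the worst case. This remains true if Newton steps are allowed.

(ii) A momentum method with a new line search respects this restriction and reduces the residual by a factor $\varepsilon$ in $O((\kappa/\Gamma)^{2/3}+\sqrt\kappa\ln(\kappa/\varepsilon))$ iterations. For fixed $\Gamma$ the optimal exponent of $\kappa$ is therefore $2/3$, whereas it is $1/2$ for linear systems.

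(iii) Exact minimization of the residual norm over the span of all previous residuals needs order $\kappa$ iterations to halve it in the worst case.

**Keywords:** symmetric nonlinear equations; large-scale; nonmonotone line search; acceleration; iteration complexity

## 1 Introduction

We study the system

$$e(x)=0,\quad x\in\mathbb R^n, \tag{1.1}$$

where $e$ is continuously differentiable and its Jacobian is symmetric, with

$$mI\preceq\nabla e(x)\preceq LI\quad\text{for all }x\in\mathbb R^n,\qquad 0<m<L. \tag{1.2}$$

Put $\kappa=L/m$, $p(x)=\frac12\|e(x)\|^2$ and $e_k=e(x_k)$. The map $e$ is the gradient of a strongly convex function $f$. An equation solver is not given $f$, so it usually judges a step $x_{k+1}=x_k+\alpha_kd_k$ by means of $p$. Three kinds of test are common.

(i) Monotone tests, such as those of Brown and Saad [1] and Gu *et al.* [2], imply $p(x_{k+1})\le p(x_k)$.

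(ii) The test of Li and Fukushima [3] implies

$$p(x_{k+1})\le(1+2\epsilon_k)p(x_k),\qquad \epsilon_k\ge0,\quad\sum_k\epsilon_k<\infty. \tag{1.3}$$

(iii) The nonmonotone tests of Zhu [4] and Huang [5], which descend from Grippo *et al.* [6], imply

$$p(x_{k+1})\le\max_{0\le j\le\min\{k,M\}}p(x_{k-j}). \tag{1.4}$$

Each of them gives

$$\|e_k\|\le\Gamma\|e_0\|\quad\text{for all }k, \tag{1.5}$$

with $\Gamma=1$ in (i) and (iii), and $\Gamma=\exp(\sum_k\epsilon_k)$ in (ii). We call a sequence satisfying (1.5) *$\Gamma$-confined*.

The usual directions fall into two classes.

(i) Conjugate gradient (CG) directions, and BFGS directions started from a multiple of the identity, give

$$x_{k+1}\in x_0+\operatorname{span}\{e_0,\dots,e_k\}. \tag{1.6}$$

We call such a sequence a *span sequence*.

(ii) Newton and Levenberg–Marquardt directions give

$$x_{k+1}\in x_0+S_k, \tag{1.7}$$

where $S_k$ is the smallest subspace that contains $e_0,\dots,e_k$ and is invariant under $\nabla e(x_0),\dots,\nabla e(x_k)$. Condition (1.6) implies (1.7).

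The coefficients in (1.6) and (1.7) may be chosen in any way, using any number of trial points. What is excluded is the use of a residual vector at a rejected point as a new direction.

Huang [5] runs a CG method under (1.3) to obtain a starting point, and then a quasi-Newton method under (1.4). Both stages use directions designed to be faster than $-e_k$, and both relax the monotone test. This suggests a question: *can a method controlled by such residual tests reach the CG complexity $\sqrt\kappa$ under (1.2)?*

For linear systems it can. The conjugate residual method [7] is monotone and halves the residual in $O(\sqrt\kappa)$ steps. For nonlinear systems without (1.5), Nesterov's method [8] reduces the residual by a factor $\varepsilon$ in $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ steps, and $O(\sqrt\kappa\ln(1/\varepsilon))$ is possible [9]. Monotonicity of $f$ is also compatible with acceleration [10].

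Under (1.5) with fixed $\Gamma$, the best earlier bounds known to us for halving the residual are the lower bound of order $\sqrt\kappa$ from linear systems [11, 12] and the upper bound $O(\kappa)$ of the gradient method. Transient growth has been analyzed for particular accelerated methods [13]. Obstacles to fast gradient-norm bounds that hold at every iteration are discussed in [14] for methods with preassigned coefficients. A recent gradient-norm lower bound for BFGS [15] uses a quadratic and a line search on $f$.

We show that the answer to the question is negative and find the correct order. Let $N(\kappa,\Gamma,\varepsilon)$ be the least $N$ with the following property: for every $n$, every system satisfying (1.2) with $L/m=\kappa$, and every $x_0$, some $\Gamma$-confined span sequence reaches $\|e_k\|\le\varepsilon\|e_0\|$ with $k\le N$. Our results are these.

- For $\kappa\ge4$, $0<\varepsilon\le\frac12$ and each fixed $\Gamma\ge1$,
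$$N(\kappa,\Gamma,\varepsilon)=\Theta\big(\kappa^{2/3}+\sqrt\kappa\,\ln(1/\varepsilon)\big).$$
The dependence on $\Gamma$ is determined up to an additive term $O(\sqrt\kappa\ln\kappa)$ (Theorem 4.2).
- The upper bound is attained by an explicit method. It uses $m$ and $L$, stores a fixed number of vectors, and evaluates $e$ at $O(\ln\kappa)$ points per iteration (Theorem 3.1).
- The lower bound of order $(\kappa/\Gamma)^{2/3}$ holds for the wider class (1.7) (Theorem 4.1). Thus a method of this class that always halves the residual in $O(\sqrt\kappa)$ steps must, on some system, first increase it by a factor of order at least $\kappa^{1/4}$.
- The nonlinear minimal residual method needs $\Theta(\kappa)$ steps to halve the residual in the worst case (Theorem 4.3).

Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives the lower bounds, and Section 5 concludes. The norm is Euclidean throughout.

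## 2 Algorithm

Write $T(x)=x-e(x)/L$. The method keeps a running average $v_k$ of the accepted residuals. It searches from $T(x_k)$ along $-v_k$ and shortens the step if the residual would exceed its ceiling.

**Algorithm 1**

*Step 0:* Take $x_0$ with $e_0\ne0$, $\Gamma\ge1$ and $\varepsilon\in(0,\frac12]$. Set
$$P=\Gamma^2p(x_0),\quad x_1=T(x_0),\quad v_1=e_1,\quad A_1=\Gamma^2(\kappa+1),\quad k=1.$$

*Step 1:* If $\|e(T(x_k))\|\le\varepsilon\|e_0\|$, set $x_{k+1}=T(x_k)$ and stop.

*Step 2:* Set
$$t_k=\min\{\sqrt\kappa,\,(A_k-\kappa)^{1/3}\},\qquad\lambda_k=64t_k^2,\qquad\bar\nu_k=\frac1{32t_k},$$
and define
$$x_k(\nu)=T(x_k)-\frac{\lambda_k\nu}{(1+\nu)L}\,v_k.$$

*Step 3:* If $p(x_k(\bar\nu_k))\le P$, set $\nu_k=\bar\nu_k$ (a *full step*). Otherwise use bisection to find $\nu_k\in(0,\bar\nu_k)$ (a *short step*) such that
$$\Big(1-\frac1{4\kappa}\Big)P\le p(x_k(\nu_k))\le P. \tag{2.1}$$

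*Step 4:* Set
$$x_{k+1}=x_k(\nu_k),\qquad v_{k+1}=(1-2\nu_k)v_k+2\nu_ke_{k+1},\qquad A_{k+1}=\Big(1+\frac{t_k}{128\kappa}\Big)A_k.$$
Increase $k$ by one and return to Step 1.

**Remark** (i) At rejected points only the residual norm is used, so the iterates form a span sequence. The numbers $t_k$ are nondecreasing and satisfy $1\le t_k\le\sqrt\kappa$.

(ii) The recurrence is of Nesterov's type. A search over a coupling parameter also occurs, for another purpose, in Monteiro and Svaiter [16]. The constants here have not been optimized.

## 3 Convergence analysis

**Assumption A** The map $e$ is continuously differentiable on $\mathbb R^n$, and its Jacobian is symmetric and satisfies (1.2).

This assumption is in force throughout the section. Replacing $e$ by $e/L$ does not change the iterates, so we take $L=1$ and write $\mu=1/\kappa$. With $e=\nabla f$, define

$$Q(x,z)=f(x)-f(z)-e(z)^T(x-z)-\tfrac12\|e(x)-e(z)\|^2.$$

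The first lemma collects known facts. Inequality (3.2) is a form of the interpolation inequality in [17]. The function $f-p$ in its proof is familiar from the analysis of optimized gradient methods [18].

**Lemma 3.1** *For all $x,x',z$,*

$$\|e(T(x))\|\le(1-\mu)\|e(x)\|, \tag{3.1}$$

$$Q(x,z)\ge\tfrac\mu2\|T(x)-T(z)\|^2, \tag{3.2}$$

$$Q(x',z)-Q(x,z)+Q(x,x')=(e(x')-e(z))^T(T(x')-T(x)). \tag{3.3}$$

*Proof* We have $e(T(x))=(I-H)e(x)$, where $H$ is the mean of $\nabla e$ over the segment from $x$ to $T(x)$. This gives (3.1).

The function $q=\frac12\|\cdot\|^2-f$ is convex, and its gradient $T$ is $(1-\mu)$-Lipschitz. By [8, Theorem 2.1.5],

$$q(z)-q(x)-T(x)^T(z-x)\ge\frac{\|T(x)-T(z)\|^2}{2(1-\mu)}.$$

The left side equals $Q(x,z)+\frac12\|T(x)-T(z)\|^2$, and (3.2) follows.

Finally, expanding the square in the definition of $Q$ gives

$$Q(x,z)=(f-p)(x)-(f-p)(z)-e(z)^T(T(x)-T(z)).$$

Substituting this for the three terms on the left of (3.3) proves that identity. □

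**Lemma 3.2** *Algorithm 1 is well defined, and its iterates are $\Gamma$-confined. Each iteration uses at most $7+\frac32\log_2\kappa$ evaluations of $e$.*

*Proof* Put $G=\Gamma\|e_0\|$. By (3.1), $\|e_1\|\le G$. Suppose that $\|e_j\|\le G$ for $j\le k$. Then $\|v_k\|\le G$, since $v_k$ is a convex combination of these residuals. Also, (3.1) gives

$$p(x_k(0))\le(1-\mu)^2P<(1-\mu/4)P.$$

In particular, the point returned in Step 1 satisfies (1.5).

Suppose that the full step is rejected. Until (2.1) is met, bisection maintains an interval at whose endpoints $\|e(x_k(\nu))\|$ is less than $(1-\mu/8)G$ and greater than $G$, respectively. This function of $\nu$ is $\lambda_kG$-Lipschitz. After $i$ unsuccessful midpoints we therefore have $2^{-i}\bar\nu_k\lambda_k>\mu/8$, so $2^i<16\kappa^{3/2}$. The successful midpoint, the full step and Step 1 account for three more evaluations. In every case $\|e_{k+1}\|\le G$. □

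The residual norms need not decrease, so we measure progress by

$$W_k=\min_{z\in\mathbb R^n}\Big\{\frac{Q(x_k,z)}{\lambda_k}+\frac12\|e(z)\|^2+\frac12\|e(z)-v_k\|^2\Big\}. \tag{3.4}$$

The minimum exists because $Q\ge0$ and $\|e(z)\|\to\infty$ as $\|z\|\to\infty$. The next lemma shows that a full step contracts $W_k$. It also shows that any step ending at a *large* residual decreases $W_k$, which is why short steps make progress.

**Lemma 3.3** *For each step produced by Steps 2–4, the following statements hold.*

(i) *If $p(x_{k+1})\ge W_k$, then $W_{k+1}\le W_k-(p(x_{k+1})-W_k)/\lambda_k$.*

(ii) *If the step is full, then $(1+\mu t_k/128)W_{k+1}\le W_k$.*

*Proof* Drop the index from $t_k,\lambda_k,\nu_k$, and put $\alpha=\lambda\nu/(1+\nu)$. Let $z$ attain the minimum in (3.4). Set

$$u=e(z),\qquad g=e_{k+1},\qquad a=g-u,\qquad b=v_k-u,$$

$$s=T(x_{k+1})-T(x_k)=-\alpha(u+b)-g,\qquad r=T(x_{k+1})-T(z).$$

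Direct differentiation gives $\nabla_zQ(x,z)=-\nabla e(z)(T(x)-T(z))$. Since $\nabla e(z)$ is invertible, stationarity in (3.4) yields

$$T(x_k)-T(z)=\lambda(2u-v_k)=\lambda(u-b). \tag{3.5}$$

Hence $r=s+\lambda(u-b)$. By the choice of $\alpha$,

$$s+\nu r=-2\lambda\nu b-(1+\nu)g. \tag{3.6}$$

Let $D=Q(x_k,z)$ and $D'=Q(x_{k+1},z)$. Apply (3.3) with $x'=x_{k+1}$, first for $x=x_k$ and then for $x=z$. Together with (3.2), this gives

$$D'\le D+a^Ts,\qquad D'+\tfrac\mu2\|r\|^2\le a^Tr. \tag{3.7}$$

Add $\nu$ times the second inequality to the first and use (3.6):

$$(1+\nu)D'+\tfrac{\nu\mu}2\|r\|^2\le D-2\lambda\nu\,a^Tb-(1+\nu)a^Tg. \tag{3.8}$$

Next put $b'=v_{k+1}-u=b+2\nu(a-b)$. Since $\lambda\nu^2\le\frac1{16}$ and $\nu\le\frac1{32}$,

$$\begin{aligned}\tfrac\lambda2\big(\|b'\|^2-\|b\|^2\big)&=2\lambda\nu\,a^Tb-2\lambda\nu\|b\|^2+2\lambda\nu^2\|a-b\|^2\\&\le2\lambda\nu\,a^Tb-\tfrac32\lambda\nu\|b\|^2+\tfrac14\|a\|^2.\end{aligned} \tag{3.9}$$

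Define

$$W'=\frac{D'}\lambda+\frac12\|u\|^2+\frac12\|b'\|^2.$$

The point $z$ is a competitor in the definition of $W_{k+1}$, and $\lambda_{k+1}\ge\lambda$. Thus $W_{k+1}\le W'$. Adding (3.8) and (3.9), we obtain

$$\lambda(W_k-W')\ge\nu D'+\tfrac{\nu\mu}2\|r\|^2+\tfrac32\lambda\nu\|b\|^2+(1+\nu)a^Tg-\tfrac14\|a\|^2. \tag{3.10}$$

To prove (i), note that $\frac12\|u\|^2\le W_k$. Therefore

$$a^Tg=\tfrac12\|a\|^2+\tfrac12\|g\|^2-\tfrac12\|u\|^2\ge\tfrac12\|a\|^2+p(x_{k+1})-W_k\ge0.$$

Now (3.10) gives $\lambda(W_k-W')\ge p(x_{k+1})-W_k$, as required.

To prove (ii), observe that $\lambda\nu=2t$ and $\alpha\le2t$ for a full step. We can write

$$r=c_1u-c_2b-a,\qquad c_1=\lambda-\alpha-1\ge61t^2,\qquad c_2=\lambda+\alpha\le66t^2. \tag{3.11}$$

By (3.7), $a^Tr\ge0$. Hence $a^Tu\ge-1.1\|a\|\|b\|$, and

$$(1+\nu)a^Tg\ge(1+\nu)\big(\tfrac12\|a\|^2-0.605\|b\|^2\big)\ge\tfrac12\|a\|^2-\|b\|^2.$$

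Insert this in (3.10), use $3t-1\ge2t$, and divide by $\lambda\nu=2t$:

$$\frac{W_k-W'}\nu\ge\frac{D'}\lambda+\frac{\mu\|r\|^2}{128t^2}+\|b\|^2+\frac{\|a\|^2}{8t}. \tag{3.12}$$

On the other hand, (3.11) and convexity of the squared norm give

$$\|u\|^2\le\frac{\|r\|^2+\|a\|^2}{1000t^4}+4\|b\|^2,\qquad\|b'\|^2\le\|b\|^2+\frac{\|a\|^2}{16t}.$$

It follows that

$$W'\le\frac{D'}\lambda+\frac{\|r\|^2}{2000t^4}+\frac52\|b\|^2+\frac{\|a\|^2}{16t}. \tag{3.13}$$

Multiply (3.13) by $\mu t^2/4$, which is at most $\frac14$, and compare with (3.12) term by term. We get

$$W_k-W'\ge\frac{\nu\mu t^2}4W'=\frac{\mu t}{128}W'.$$

This proves (ii). □

**Lemma 3.4** *At every visit to Step 1,*

$$W_k\le\frac{\kappa P}{A_k}\qquad\text{and}\qquad\|e(T(x_k))\|\le92\kappa\sqrt{\frac{A_1}{A_k}}\,\|e_0\|.$$

*Proof* Put $\bar W_k=\kappa P/A_k$. Taking $z=x_1$ in (3.4) gives

$$W_1\le p(x_1)\le(1-\mu)^2p(x_0)\le\frac\kappa{\kappa+1}p(x_0)=\bar W_1.$$

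Suppose that $W_k\le\bar W_k$. After a full step, Lemma 3.3(ii) gives $W_{k+1}\le\bar W_{k+1}$.

Consider a short step. Since $A_k\ge\kappa+1$, we have $P-\bar W_k\ge P/(\kappa+1)\ge P/(2\kappa)$. By (2.1) and the definition of $t_k$,

$$p(x_{k+1})-\bar W_k\ge\frac{P-\bar W_k}2=\frac{\mu(A_k-\kappa)}2\bar W_k\ge\frac{\mu t_k^3}2\bar W_k.$$

Lemma 3.3(i) applies and yields

$$W_{k+1}\le\Big(1-\frac{\mu t_k}{128}\Big)\bar W_k\le\bar W_{k+1}.$$

This proves the first assertion.

For the second, let $z$ attain the minimum in (3.4), and put $u=e(z)$ and $b=v_k-u$. By (3.1) and (3.5),

$$\begin{aligned}\|e(T(x_k))\|&\le\|e(T(z))\|+\|T(x_k)-T(z)\|\\&\le(1+\lambda_k)(\|u\|+\|b\|)\le130\kappa\sqrt{W_k}.\end{aligned}$$

It remains to use $\bar W_k\le\frac12\|e_0\|^2A_1/A_k$. □

**Theorem 3.1** *Under Assumption A, Algorithm 1 generates a $\Gamma$-confined span sequence. It stops with residual norm at most $\varepsilon\|e_0\|$ after at most*

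$$C\big((\kappa/\Gamma)^{2/3}+\sqrt\kappa\,\ln(\kappa/\varepsilon)\big)$$

*iterations, where $C$ is an absolute constant.*

*Proof* By Lemma 3.4, the algorithm stops no later than the first $k$ with $A_k\ge(92\kappa/\varepsilon)^2A_1$.

Put $\xi_k=A_k-\kappa\ge1$. As long as $\xi_k<\kappa^{3/2}$,

$$\xi_{k+1}-\xi_k=\frac{\xi_k^{1/3}(\kappa+\xi_k)}{128\kappa}.$$

The number of these indices with $\xi_k\in[X,2X)$ is therefore at most

$$1+128\min\{X^{2/3},\,\kappa X^{-1/3}\}.$$

Sum over the values $X=2^i\xi_1<\kappa^{3/2}$, $i\ge0$, of which there are at most $1+\frac32\log_2\kappa$. By comparison with geometric series, the sum of the minima is both $O(\kappa^{2/3})$ and $O(\kappa\xi_1^{-1/3})$. If $\Gamma^2\le2$, use the first bound. If $\Gamma^2>2$, use the second together with $\xi_1\ge\Gamma^2\kappa/2$. In both cases this phase takes $O((\kappa/\Gamma)^{2/3}+\ln(2\kappa))$ iterations.

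Once $\xi_k\ge\kappa^{3/2}$, each iteration multiplies $A_k$ by $1+1/(128\sqrt\kappa)$. A further $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ iterations suffice. □

## 4 Lower bounds

The hard system has one slow variable $\tau$ and $J$ stiff variables. The stiff variables are switched on one after another as $\tau$ grows. A long step in $\tau$ would reveal many of them at once, but it produces a large residual and must be rejected.

Revealing one coordinate per iteration is the classical way to prove lower bounds [8]. Staggered thresholds and flat pieces were used to hide coordinates in [19, 20]. The exponent $2/3$ also occurs for a different model, optimization with a ball oracle [21]. In the example below, the information available to the method is limited by the acceptance test.

Let $\varphi$ be the continuously differentiable function

$$\varphi(h)=\begin{cases}0,&h\le0,\\ h^2/2,&0\le h\le1,\\ h-1/2,&h\ge1.\end{cases}$$

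**Function 1** For $\kappa>1$ and an integer $J\ge1$, put

$$K=\frac{\kappa-1}2,\qquad\gamma=J^{-1/2},\qquad R=8J^{3/2}.$$

For $x=(\tau,z_1,\dots,z_J)\in\mathbb R^{J+1}$, let $h_j=\gamma\tau-z_j-(j-1)$. The components of $e$ are

$$\begin{aligned}e^{(0)}(x)&=\tau-R+\gamma K\sum_{j=1}^J\varphi(h_j),\\ e^{(j)}(x)&=z_j-K\varphi(h_j),\qquad j=1,\dots,J.\end{aligned}$$

The starting point is $x_0=0$, so $e_0=(-R,0,\dots,0)^T$ and $\nabla e(x_0)=I$.

For $0\le k\le J$, let $V_k$ be the subspace on which $z_j=0$ for all $j>k$. Let $w_j=\nabla h_j\in V_j$. Then

$$\nabla e(x)=I+K\sum_{j=1}^J\varphi'(h_j)w_jw_j^T. \tag{4.1}$$

**Lemma 4.1** *Function 1 has the following properties.*

(i) *It satisfies Assumption A with $m=1$ and $L=\kappa$.*

(ii) *If $\gamma\tau\le J$, then $\|e(x)\|>R/2$.*

(iii) *If $1\le k\le J$, $x\in V_{k-1}$ and $\gamma\tau\le k$, then $V_k$ contains both $e(x)$ and the range of $\nabla e(x)-I$.*

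*Proof* The Gram matrix of $w_1,\dots,w_J$ is $I+\gamma^2\mathbf 1\mathbf 1^T$, which has norm $2$. Since $0\le\varphi'\le1$, (i) follows from (4.1).

For (ii), note that $h_j>0$ implies $z_j<J$. Hence $K\varphi(h_j)\le J+|e^{(j)}(x)|$ for every $j$. By the formula for $e^{(0)}$ and the Cauchy–Schwarz inequality,

$$R\le2J^{3/2}+|e^{(0)}(x)|+\gamma\sum_{j=1}^J|e^{(j)}(x)|\le\frac R4+\sqrt2\,\|e(x)\|.$$

Thus $\|e(x)\|\ge3R/(4\sqrt2)>R/2$.

In (iii), every $j>k$ has $z_j=0$ and $h_j\le0$, so $\varphi(h_j)=\varphi'(h_j)=0$. Both claims follow. □

**Theorem 4.1** *Let $\Gamma\ge1$, and suppose that*

$$J=\Big\lfloor\Big(\frac{\kappa-1}{32\Gamma}\Big)^{2/3}\Big\rfloor\ge1.$$

*On Function 1, every $\Gamma$-confined sequence that starts at $0$ and satisfies (1.7) has $\|e_k\|>\frac12\|e_0\|$ at each of its indices $k\le J$.*

*Proof* Let $\tau_k$ be the first coordinate of $x_k$. We prove by induction that

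$$x_k\in V_{k-1}\quad\text{and}\quad\gamma\tau_k\le k,\qquad1\le k\le J. \tag{4.2}$$

Assume (4.2) at all positive indices below $k$. By Lemma 4.1(iii) and the values at $x_0$, the space $V_{k-1}$ contains $e_0,\dots,e_{k-1}$ and is invariant under the corresponding Jacobians. Hence $S_{k-1}\subset V_{k-1}$, and so $x_k\in V_{k-1}$.

In particular, the coordinate $z_k$ of $x_k$ is zero. If $\gamma\tau_k>k$, then

$$\|e_k\|\ge|e^{(k)}(x_k)|=K\varphi(\gamma\tau_k-k+1)>\frac K2\ge8\Gamma J^{3/2}=\Gamma\|e_0\|,$$

contrary to (1.5). This proves (4.2), and Lemma 4.1(ii) completes the proof. □

**Remark** The theorem covers the two-stage algorithm stated in [5, Section 2], with the BFGS update and $B_0$ a positive multiple of the identity. The CG directions satisfy (1.6). So do the BFGS directions, because each inverse update adds a matrix whose range lies in the span of the steps and residual differences generated so far. Tests (1.3) and (1.4) give $\Gamma=\exp(\sum_k\epsilon_k)$. The lower bound is therefore independent of the CG formula, the memory $M$ and the switching time. It does not conflict with the convergence statements of [5], which are asymptotic and assume that $B_k$ approximates the Jacobian.

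**Theorem 4.2** *There are absolute constants $c,C>0$ such that, for $\kappa\ge4$, $\Gamma\ge1$ and $0<\varepsilon\le\frac12$,*

$$c\Big[\Big(\frac\kappa\Gamma\Big)^{2/3}+\sqrt\kappa\ln\frac1\varepsilon\Big]\le N(\kappa,\Gamma,\varepsilon)\le C\Big[\Big(\frac\kappa\Gamma\Big)^{2/3}+\sqrt\kappa\ln\frac\kappa\varepsilon\Big].$$

*The two bounds have the same order when $\Gamma$ is fixed. They also have the same order, uniformly, when $\Gamma\le\kappa^{1/4}(\ln\kappa)^{-3/2}$ or $\varepsilon\le1/\kappa$.*

*Proof* The upper bound is Theorem 3.1. Write $N=N(\kappa,\Gamma,\varepsilon)$. Theorem 4.1 and the trivial bound $N\ge1$ give

$$N>\Big(\frac{\kappa-1}{32\Gamma}\Big)^{2/3}.$$

The other term comes from the classical Chebyshev example [11, 12], which we recall. Let $\theta_0,\dots,\theta_N$ be the extremal points of the Chebyshev polynomial of degree $N$ on $[1,\kappa]$, and let $\ell_i$ be their Lagrange polynomials. The numbers $\ell_i(0)$ alternate in sign. Hence $\Lambda=\sum_i|\ell_i(0)|$ is the modulus of that Chebyshev polynomial at $0$, and

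$$\Lambda\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^N.$$

Take $x_0=0$ and $e(x)=Hx+e_0$, where $H=\operatorname{diag}(\theta_i)$ and $e_0$ has entries $|\ell_i(0)|^{1/2}$. For a span sequence and $k\le N$, we have $e_k=q(H)e_0$ for a polynomial $q$ with $\deg q\le N$ and $q(0)=1$. Therefore

$$1=\sum_i\ell_i(0)q(\theta_i)\le\|e_0\|\|e_k\|=\Lambda\frac{\|e_k\|}{\|e_0\|}.$$

By the definition of $N$, this forces $\Lambda\ge1/\varepsilon$, whence $N\ge\frac12(\sqrt\kappa-1)\ln(1/\varepsilon)$. Averaging the two lower bounds gives the stated one.

In each of the listed cases, $\sqrt\kappa\ln\kappa$ is at most a constant multiple of the lower bound. □

The same exponent governs linear convergence estimates that hold from the first iteration.

**Corollary 4.1** *Fix $\Gamma\ge2$. Let $\rho(\kappa)$ be the infimum of the numbers $\rho\in(0,1)$ with the following property: for every system satisfying Assumption A with $L/m=\kappa$, in any dimension and from any $x_0$, some span sequence satisfies*

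$$\|e_k\|\le\Gamma\rho^k\|e_0\|\quad\text{for all }k.$$

*Then $1-\rho(\kappa)=\Theta(\kappa^{-2/3})$ as $\kappa\to\infty$.*

*Proof* Such a sequence is $\Gamma$-confined. Theorem 4.1 gives $\Gamma\rho^J>\frac12$, so $1-\rho<\ln(2\Gamma)/J$.

Conversely, run Algorithm 1 with confinement parameter $1$ and $\varepsilon=\frac12$, restarting it each time it stops. Every run takes at most $N_0=O(\kappa^{2/3})$ steps. Hence $\|e_k\|\le2\cdot2^{-k/N_0}\|e_0\|$ for all $k$. □

We turn to the nonlinear minimal residual method,

$$x_{k+1}\in\arg\min\big\{\|e(x)\|:x\in x_0+\operatorname{span}\{e_0,\dots,e_k\}\big\}. \tag{4.3}$$

On linear systems no span sequence is faster. On nonlinear systems it does not even attain the order $\kappa^{2/3}$.

**Theorem 4.3** *Under Assumption A, method (4.3) halves the residual within $\lceil\frac\kappa2\ln2\rceil$ iterations. If $J=\lfloor(\kappa-1)/66\rfloor\ge1$, then on Function 1 every sequence generated by (4.3) from $x_0=0$ has $\|e_k\|>\frac12\|e_0\|$ for all $k\le J$.*

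*Proof* The point $x_k-2e_k/(L+m)$ is a competitor in (4.3). As in the proof of (3.1), its residual norm is at most $\frac{\kappa-1}{\kappa+1}\|e_k\|$. Since $\ln\frac{\kappa+1}{\kappa-1}\ge2/\kappa$, the first assertion follows.

For the second, note that $K\ge33J$ and $\operatorname{span}\{e_0\}=V_0$. Suppose that $1\le k\le J$ and $\operatorname{span}\{e_0,\dots,e_{k-1}\}=V_{k-1}$. Write $g=e_k$, and evaluate $\tau$ and the $h_j$ at $x_k$. Put

$$K_j=K\varphi'(h_j),\qquad\pi_j=K_jw_j^Tg=K_j\big(\gamma g^{(0)}-g^{(j)}\big).$$

Since $\|g\|\le R$, we have $\gamma|g^{(0)}|\le8J$. Stationarity in (4.3) says that

$$\nabla e(x_k)g=g+\sum_{j=1}^J\pi_jw_j\quad\text{is orthogonal to }V_{k-1}.$$

For $1\le j<k$ this gives $g^{(j)}=\pi_j$. Hence

$$|\pi_j|=\frac{K_j}{1+K_j}\gamma|g^{(0)}|\le8J.$$

The $\tau$-component gives $g^{(0)}+\gamma\sum_j\pi_j=0$. Consequently,

$$\sum_{j\ge k}\pi_j\le\frac R\gamma+8J^2=16J^2. \tag{4.4}$$

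For $j\ge k$ we have $z_j=0$, and so

$$h_j=\gamma\tau-j+1,\qquad\pi_j\ge K_j\big(K\varphi(h_j)-8J\big).$$

Suppose that $\gamma\tau>k$. Each $j\ge k$ with $h_j\ge1$ contributes at least $K(K/2-8J)>0$ to the sum in (4.4), and $j=k$ is such an index. At most one $j\ge k$ has $0<h_j<1$, and it contributes at least $-8JK$. The remaining terms vanish. Thus

$$\sum_{j\ge k}\pi_j\ge K\Big(\frac K2-16J\Big)\ge\frac{33}2J^2,$$

which contradicts (4.4).

Therefore $\gamma\tau\le k$. By Lemma 4.1, $\|g\|>R/2$ and $g\in V_k$. Moreover, $g\notin V_{k-1}$, since otherwise stationarity would give $g^T\nabla e(x_k)g=0$. Hence $\operatorname{span}\{e_0,\dots,e_k\}=V_k$, and the induction continues. □

**Remark** (i) Rejected trial points are necessary for the bound in Theorem 3.1. Suppose that a deterministic method, which knows $m$ and $L$ and sees only values of $e$, keeps *all* its evaluation points within (1.5) on every admissible system. Run it on the scalar function $e(x)=x-1$ from $x_0=0$, with $m=1$ and $L=\kappa$. Suppose that a new point exceeds the largest earlier point $X$ by $\delta>0$. The method would choose the same point for the admissible function

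$$x-1+(\kappa-1)\,\delta\,\varphi\big((x-X)/\delta\big).$$

Its value there is at least $(\kappa-1)\delta/2-1$, so $\delta\le2(\Gamma+1)/(\kappa-1)$. Halving the residual of $x-1$ then takes at least $(\kappa-1)/(4(\Gamma+1))$ evaluations.

(ii) For every $M\ge1$, the optimal order for span sequences under test (1.4) is the same as under (1.5) with $\Gamma=1$. Indeed, if $x_0,x_1,x_2,\dots$ is a $1$-confined span sequence, then $x_0,x_1,x_0,x_2,x_0,\dots$ is a span sequence satisfying (1.4).

## 5 Conclusion

For nonlinear systems with symmetric, uniformly positive definite and bounded Jacobians, control of the residual norm has a cost that is absent in the linear case. In unrestricted dimension, the best span method that stays in the initial residual level set needs order $\kappa^{2/3}$ iterations to halve the residual in the worst case. A longer nonmonotone memory, a CG starting phase and exact Newton directions cannot lower this exponent. Minimizing the residual over the whole span at every step raises it to $1$.

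The upper bound is proved for the test (1.5), and for (1.4) with $M\ge1$, without a sufficient decrease term. For monotone tests, and for tests with such a term, the lower bound still holds, but we have not shown that it is attained. The results concern worst-case orders in exact arithmetic, and we make no claim about the practical performance of Algorithm 1.

## References

1. Brown, PN, Saad, Y: Convergence theory of nonlinear Newton-Krylov algorithms. SIAM J. Optim. **4**, 297-330 (1994)
2. Gu, G, Li, D, Qi, L, Zhou, S: Descent directions of quasi-Newton methods for symmetric nonlinear equations. SIAM J. Numer. Anal. **40**, 1763-1774 (2002)
3. Li, D, Fukushima, M: A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations. SIAM J. Numer. Anal. **37**, 152-172 (1999)
4. Zhu, D: Nonmonotone backtracking inexact quasi-Newton algorithms for solving smooth nonlinear equations. Appl. Math. Comput. **161**, 875-895 (2005)
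5. Huang, L: A quasi-Newton algorithm for large-scale nonlinear equations. J. Inequal. Appl. (2017)
6. Grippo, L, Lampariello, F, Lucidi, S: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707-716 (1986)
7. Stiefel, E: Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme. Comment. Math. Helv. **29**, 157-179 (1955)
8. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
9. Lan, G, Ouyang, Y, Zhang, Z: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
10. Drori, Y, Taylor, AB: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184**, 183-220 (2020)
11. Greenbaum, A: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181-194 (1979)
12. Carson, E, Liesen, J, Strakoš, Z: Towards understanding CG and GMRES through examples. arXiv:2211.00953 (2022)
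13. Mohammadi, H, Samuelson, S, Jovanović, MR: Transient growth of accelerated optimization algorithms. IEEE Trans. Autom. Control **68**, 1823-1830 (2023)
14. Diakonikolas, J, Wang, P: Potential function-based framework for minimizing gradients in convex and min-max optimization. SIAM J. Optim. **32**, 1668-1697 (2022)
15. Ding, L, Jin, Q, Yang, J, Zhou, B: On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
16. Monteiro, RDC, Svaiter, BF: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092-1125 (2013)
17. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307-345 (2017)
18. d'Aspremont, A, Scieur, D, Taylor, A: Acceleration methods. Found. Trends Optim. **5**, 1-245 (2021)
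19. Nemirovski, A: On parallel complexity of nonsmooth convex optimization. J. Complex. **10**, 451-463 (1994)
20. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
21. Carmon, Y, Jambulapati, A, Jiang, Q, Jin, Y, Lee, YT, Sidford, A, Tian, K: Acceleration with a ball optimization oracle. Adv. Neural Inf. Process. Syst. **33** (2020)
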